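# A Note on the Degree of Polynomial SVM in Gaussian Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two imbalanced Gaussian classes with a common variance, the linear support vector machine (SVM) can assign every case to the majority class. We ask what polynomial degree removes this failure, and find two different thresholds. Let $S_B$ be the sensitivity of the Bayes rule and $L=\log(1/S_B)$. As $L\to\infty$, the SVM is exactly constant up to degree $(1+o(1))L$, for every tuning parameter. With a bounded mean difference and a prior ratio bounded away from one, it approaches the Bayes sensitivity only at degree $(1+o(1))\pi^{-2}L(\log\log L)^2$. Between the thresholds, we determine the exact exponent of the best sensitivity that tuning can achieve.

**Keywords:** Class imbalance, degeneracy, Gaussian linear discriminant analysis, polynomial kernel, support vector machines.

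## 1. Introduction

Let $Y\in\{-1,1\}$ be a class label with $\pi_1=\mathrm{pr}(Y=1)$ smaller than $\pi_0=\mathrm{pr}(Y=-1)$. Suppose that the input satisfies
$$X\mid\{Y=1\}\sim N(0,1),\qquad X\mid\{Y=-1\}\sim N(-\theta,1),\qquad \theta>0 .$$
The Bayes rule is $\mathrm{sign}(x-z)$, where
$$z=\frac{\rho}{\theta}-\frac{\theta}{2},\qquad \rho=\log\frac{\pi_0}{\pi_1}.$$
For the rule that predicts $+1$ when $f(x)>0$, let $R(f)$ be the error rate and $S(f)=\mathrm{pr}\{f(X)>0\mid Y=1\}$ the sensitivity. Their values at the Bayes rule are $R_B$ and $S_B=\Phi(-z)$. Here $\phi$ and $\Phi$ denote the standard normal density and distribution function.

Let $\mathcal P_D$ be the real polynomials of degree at most $D$. The population form of the polynomial SVM (Cortes and Vapnik, 1995) minimizes
$$E[\{1-Yf(X)\}_+]+\lambda J(f),\qquad f\in\mathcal P_D, \tag{1.1}$$
where $\lambda\ge0$. We allow $J$ to be any nonnegative quadratic form that vanishes on constants. This covers the usual inhomogeneous polynomial kernel with a free intercept.

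The SVM is consistent when its function class is rich enough (Lin, 2004; Steinwart, 2005), and Zhou and Jetter (2006) gave rates for polynomial kernels of growing degree. At the other extreme, Rifkin *et al.* (1999) characterized the samples on which the SVM is constant. For the present model, Jeon (2013) proved that the linear SVM is constant exactly when $\theta\le e^{\rho}\phi\{\Phi^{-1}(e^{-\rho})\}$. Chang *et al.* (2026) obtained a corresponding criterion for the linear SVM in binary choice models. In a related approximation problem, Diakonikolas *et al.* (2026) constructed polynomials that sandwich the indicator of a Gaussian tail with small relative error. They point to degree of order $z^2$ when sandwiching is not required.

These results do not say how much flexibility is needed to escape the failure found by Jeon. We answer this question. Put $L=\log(1/S_B)\sim z^2/2$ as $z\to\infty$. The SVM first becomes nonconstant at degree $z^2/2+O(z^{2/3})$, uniformly in $\theta$. Suppose next that $\theta$ and $1/\rho$ are bounded and $D\sim\kappa L$ with $\kappa>1$. Then the best sensitivity over all tuning parameters satisfies
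$$\frac{S}{S_B}=\left(\frac{\theta}{z}\right)^{2/\sinh(\pi\sqrt{\kappa-1})+o(1)}. \tag{1.2}$$
Thus no fixed multiple of $z^2$ is a sufficient degree. The ratio passes from zero to one at $D\sim\pi^{-2}L(\log\log L)^2$. These statements are proved in Section 2, and Section 3 discusses their scope.

## 2. Degree Thresholds of Polynomial SVM

Write $f=2p-1$, $w(x)=e^{\theta(z-x)}$, $p_-=(-p)_+$ and $\bar p=\min(p_+,1)$. Since $\pi_0\phi(x+\theta)=\pi_1w(x)\phi(x)$, the objective (1.1) equals $2\pi_1\{1-G(p)\}+4\lambda J(p)$, where
$$G(p)=\int\{\min(p,1)-wp_+\}\phi\,dx=\int\{(1-w)\bar p-p_--w(p-1)_+\}\phi\,dx. \tag{2.1}$$
The last expression tends to $-\infty$ as $p\to\infty$ in $\mathcal P_D$, so solutions exist. Comparison with $p=0$ shows that every solution has $G(p)\ge0$.

We begin with a shifted form of the restricted range inequalities for weighted polynomials. The method of proof comes from that theory (Mhaskar and Saff, 1985; Levin and Lubinsky, 2001).

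**Lemma 1.** *If $p\in\mathcal P_D$, $r\ge\sqrt{2D+4}$ and $s\ge0$, then*
$$\int_{r+s}^\infty|p|\phi\,dx\le\int_{-r-s}^{r-s}|p|\phi\,dx .$$

**Proof:** Put $x(\zeta)=-s+r(\zeta+\zeta^{-1})/2$ and
$$\Xi(\zeta)=\zeta^{D+2}p(x)\,x'(\zeta)\exp\left\{-\frac{x^2}{2}+\frac r4(\zeta^{-1}-\zeta)(x-s)\right\}.$$
The exponent equals $-s^2/2+sr\zeta-r^2(1+\zeta^2)/4$, so $\Xi$ is entire. The Fejér–Riesz inequality (Duren, 1970, Theorem 3.13) gives
$$\int_{-1}^1|\Xi|\,d\zeta\le\frac12\int_{|\zeta|=1}|\Xi|\,|d\zeta|=\int_{-r-s}^{r-s}|p|e^{-x^2/2}dx.$$
If $\zeta=e^{-v}$ with $v>0$ and $x\ge r+s$, then $\frac r2(x-s)\sinh v\ge(D+2)v$. Hence $|\Xi|\ge|p|e^{-x^2/2}|x'|$ at these points, and the result follows. □

Let $x_k$ be the largest zero of the $k$th Hermite polynomial $He_k$ for the weight $\phi$.

**Theorem 1.** *The following hold for every $\theta>0$ and $\lambda\ge0$.*

*(a) If $z\ge\sqrt{2D+4}$, the only solution of (1.1) is $f\equiv-1$.*

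*(b) If $z\le x_k$ and $D\ge2k-1$, no solution is constant.*

*(c) As $z\to\infty$, the least degree with a nonconstant solution is $z^2/2+O(z^{2/3})$, uniformly in $\theta$, $\lambda$ and $J$.*

**Proof:** Put $G_0(p)=\int(p-wp_+)\phi\,dx$. Then $G\le G_0$, and $G(\delta p)/\delta\to G_0(p)$ as $\delta\downarrow0$.

(a) We have $p-wp_+\le(1-w)|p|$ for $x>z$, and $p-wp_+\le-\min(1,w-1)|p|$ for $x<z$. Also $\min(1,e^y-1)>1-e^{-y}$ for $y>0$. For $p\ne0$, Lemma 1 therefore gives
$$G_0(p)<\int_0^\infty\theta e^{-\theta s}\left(\int_{z+s}^\infty|p|\phi\,dx-\int_{-\infty}^{z-s}|p|\phi\,dx\right)ds\le0 .$$

(b) Take the classical quadrature polynomial $q=He_k/(x-x_k)$, for which $\int(x-x_k)q^2\phi\,dx=0$. Set $p=\{1+\theta(x-z)\}q^2$. Since $(1+y)_+e^{-y}<1$ for $y\ne0$, we have $wp_+<q^2$ almost everywhere. Thus
$$G_0(p)>\theta\int(x-z)q^2\phi\,dx=\theta(x_k-z)\int q^2\phi\,dx\ge0 .$$
The penalty of $\delta p$ is $O(\delta^2)$, so $\delta p$ improves on $0$ for small $\delta>0$. No constant improves on $0$, because $\int w\phi\,dx=e^\rho>1$.

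(c) This follows from (a), (b) and $x_k=2\sqrt k+O(k^{-1/6})$ (Szegő, 1975, Section 6.32). □

We turn to the degrees beyond this threshold. Consider a sequence of problems such that, for a fixed $c_0>0$,
$$z\to\infty,\qquad \frac{c_0}{z}\le\theta\le\frac1{c_0},\qquad D=\frac{(1+\sigma^2)z^2}{2},\qquad \sigma\ge c_0. \tag{2.2}$$
This includes fixed priors with $\theta\to0$, and fixed $\theta$ with $\pi_1\to0$. Inequalities below are asserted for large $z$, and $c,C$ denote positive constants independent of $z$. Define
$$\varepsilon=\frac\theta z,\qquad T=\log\frac1\varepsilon,\qquad \tau=\tanh\frac{\pi\sigma}2,\qquad \gamma=\Big(\frac1\tau-1\Big)T,\qquad b=\Big(\frac1\tau-\tau\Big)T=\frac{2T}{\sinh\pi\sigma}.$$
Then $T\asymp\log z$ and $b=(1+\tau)\gamma\le\gamma+T=O(T)$.

Unless $x$ is displayed, functions are now written in the variable $t=z(x-z)$. Put
$$\omega(t)=\frac{\phi(x)}{\phi(z)}=e^{-t-t^2/(2z^2)},\qquad \ell(t)=\frac{1-w}{\varepsilon}=\frac{1-e^{-\varepsilon t}}{\varepsilon}\le t .$$
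By (2.1), the normalized gain $\Gamma=zG/\{\varepsilon\phi(z)\}$ is
$$\Gamma(p)=\int\ell\,\bar p\,\omega\,dt-\frac1\varepsilon\int\{p_-+w(p-1)_+\}\omega\,dt. \tag{2.3}$$
It is at most $\Gamma_B=\int_0^\infty\ell\omega\,dt$, and $\Gamma_B\to1$. Moreover,
$$\frac{S(2p-1)}{S_B}=\{1+o(1)\}\int_{\{p>1/2\}}\omega\,dt. \tag{2.4}$$

Three propositions lead to the main result, Theorem 2. The first constructs a polynomial with large gain. The second bounds all polynomials with nonnegative gain. The third locates the point where the optimal polynomial reaches the value one.

**Proposition 1.** *Assume (2.2). If $b\to\infty$, then $\max_{\mathcal P_D}\Gamma\ge e^{-\gamma-o(b)}$. If $b\to0$, then $\max_{\mathcal P_D}\Gamma\to1$.*

**Proof:** We construct an entire function with large gain and then replace it by a polynomial.

*Step 1: an auxiliary density.* Fix $N>0$, and put $s=\min(\sigma,T)-z^{-1/4}$ and $H=T+\sqrt T$. Define
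$$a(\xi)=c_a\Big(1-\frac{\xi^2}{s^2}\Big)e^{-N\xi^2},\qquad \Psi(\xi)=\frac1\pi\log\frac{e^{\pi(s+\xi)}-1}{e^{\pi s}-e^{\pi\xi}},$$
where $c_a>0$ is chosen so that $\int_{-s}^sa^2=1$. Then $c_a^2\le C\max(1,\sqrt N)$, with $C$ independent of $N$. On $(-s,s)$,
$$\Psi'(\xi)=\frac{\sinh\pi s}{\cosh\pi s-\cosh\pi\xi},\qquad \Big(1-\frac{\xi^2}{s^2}\Big)\Psi'(\xi)\le\Psi'(0)=\coth\frac{\pi s}2. \tag{2.5}$$
The inequality holds because $(\cosh\pi\xi-1)/\xi^2$ increases with $|\xi|$.

Set $B=H\int_{-s}^sa^2\Psi'$. Since $\Psi'(\xi)-\Psi'(0)=\Psi'(\xi)(\cosh\pi\xi-1)/(\cosh\pi s-1)$, (2.5) yields
$$B-H\le(1+\delta_N)H\Big(\coth\frac{\pi s}2-1\Big), \tag{2.6}$$
where $\delta_N=C\max(1,\sqrt N)\int e^{-2N\xi^2}(\cosh\pi\xi-1)\,d\xi$. This number is finite, and it tends to zero as $N\to\infty$.

Let
$$Q(t)=\frac1{\sqrt{4\pi}}\int_{-s}^s a(\xi)\exp\left[\frac i2\{(t-B)\xi+H\Psi(\xi)\}\right]d\xi .$$
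The integrand vanishes at $\pm s$ and has a bounded derivative by (2.5). Plancherel's theorem gives $\int|Q|^2dt=1$ and
$$\int t|Q|^2dt=B-H\int_{-s}^s a^2\Psi'=0,\qquad \int t^2|Q|^2dt=\int_{-s}^s\{4a'^2+a^2(H\Psi'-B)^2\}=O(T^2).$$

In the strip $0<\mathrm{Im}\,\xi<1$, the function $\Psi$ is analytic and $0<\mathrm{Im}\,\Psi<1$. On the boundary of the strip outside $[-s,s]$, we have $\mathrm{Im}\,\Psi=1$. By Cauchy's theorem, $Q=Q_1-Q_0$, where $Q_1$ and $Q_0$ are the same integral taken over $\mathbb R+i$ and $\mathbb R\setminus[-s,s]$. Let $\alpha_1$ and $\alpha_0$ be the $L^2$ norms of $a$ on these two sets. Plancherel's theorem gives
$$\int e^{t-B}|Q_1|^2dt=e^{-H}\alpha_1^2,\qquad \int|Q_0|^2dt=e^{-H}\alpha_0^2 .$$
With $\alpha=\alpha_0+\alpha_1$ and $\nu=\alpha^{-2}e^{H-B}$, the triangle inequality implies
$$\int e^{\min(t,B)}|Q|^2dt\le\frac1\nu. \tag{2.7}$$
For fixed $N$ the number $\alpha$ is bounded, and $\alpha^2\to e^{2N}$ if $s\to\infty$.

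*Step 2: the gain.* The function $K(t)=\int_0^\infty e^{-v}|Q(t-v)|^2dv$ is a probability density with mean one and second moment $O(T^2)$. Put
$$P(t)=\nu e^tK(t)=\nu\int_{-\infty}^te^v|Q(v)|^2dv\ge0 .$$
By (2.7), $P\le1$ on $(-\infty,B]$, and
$$\int(P-1)_+e^{-t}dt\le\nu\int_B^\infty|Q|^2dt\le\nu\alpha^2e^{-H}.$$
The function $y\mapsto\theta^{-1}(1-e^{-\theta y})e^{-y^2/2}$ has a uniformly bounded second derivative. Hence $\ell(t)e^{-t^2/(2z^2)}\ge t-Ct^2/z$, and
$$\Gamma(P)=\int\ell P\omega\,dt-\frac1\varepsilon\int(P-1)_+\omega\,dt\ge\nu\left\{1-O(T^2/z)-\alpha^2e^{-\sqrt T}\right\}=\nu\{1-o(1)\}.$$

*Step 3: passage to a polynomial.* The Fourier transform of $K$ is supported in $[-s,s]$ and bounded by one. Therefore
$$P(t)=\frac\nu{2\pi}\int_{-s}^s\hat K(\xi)e^{(1+i\xi)t}d\xi .$$
Let $\psi_n(x)$ be the orthonormal Hermite functions, each a polynomial of degree $n$ times $e^{-x^2/2}$. Put $\mu=(1+\xi^2)z^2/2$. The Hermite generating function shows that the coefficient of $\psi_n(x)$ in $e^{(1+i\xi)t}\omega(t)$ has modulus
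$$\pi^{1/4}\left(e^{-\mu}\mu^n/n!\right)^{1/2}\le\pi^{1/4}e^{-(\sqrt n-\sqrt\mu)^2/2}.$$
For $n>D$ and $|\xi|\le s$, we have $\sqrt n-\sqrt\mu\ge cz^{3/4}$ and $\sqrt\mu=O(zT)$. Also,
$$\int\psi_n^2e^{2vx}dx=e^{v^2}\sum_{j=0}^n\binom nj\frac{(2v^2)^j}{j!}\le e^{v^2+2|v|\sqrt{2n}},$$
so the Cauchy–Schwarz inequality gives $\int(1+w)|\psi_n|\,dx\le e^{C(z+\sqrt n)}$.

Truncate the expansions at $n=D$, integrate in $\xi$, and take the real part. This produces $p\in\mathcal P_D$ with
$$|\Gamma(p)-\Gamma(P)|\le\frac1\varepsilon\int(1+w)|p-P|\,\omega\,dt\le\nu e^{-cz^{3/2}}.$$
Hence $\max\Gamma\ge\{1-o(1)\}\alpha^{-2}e^{H-B}$.

If $b\to\infty$, the right side of (2.6) is $\{1+\delta_N+o(1)\}\gamma$, and we take $N$ arbitrarily large. If $b\to0$, it tends to zero and $s\to\infty$. Then $\liminf\max\Gamma\ge e^{-2N}$, and we take $N$ arbitrarily small. □

For the upper bound, let $\Omega=\mathbb C\setminus\{(-\infty,0]\cup[1,\infty)\}$. For $0<\tau\le1$ and $u\in\Omega$, define with principal branches
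$$g_\tau(u)=-\frac2\pi\arctan\left(\tau\sqrt{\frac u{1-u}}\right),\qquad V_\tau(u)=\mathrm{Re}\int_0^ug_\tau(v)\,dv .$$

**Lemma 2.** *The function $V_\tau(u)$ is harmonic in $u\in\Omega$ and extends continuously to $(\tau,u)\in(0,1]\times\mathbb C$. It has the following properties.*

*(a) $|g_\tau(u)|\le1+\pi^{-1}\log\{4(1+|u|)/|1-(1-\tau^2)u|\}$.*

*(b) On the real line, $V_\tau=0$ for $u\le0$, and $-1<V_\tau'<0$ on $(0,1)$. It equals $(1+\tau)^{-1}-u$ for $1\le u\le(1-\tau^2)^{-1}$, and is constant thereafter.*

*(c) For $\tau=\tanh(\pi\sigma/2)$,*
$$bV_\tau(t/b)=\begin{cases}-\min\{(t-\gamma)_+,T\},& t\in\mathbb R\setminus(0,b),\\ \sigma|\mathrm{Im}\,t|+O(T),& t\in\mathbb C,\ |t|\ge2T/\tau.\end{cases}$$

**Proof:** The argument $y$ of the arctangent lies in the right half-plane. There $\arctan$ is analytic, its real part is in $(0,\pi/2)$, and
$$|\mathrm{Im}\arctan y|\le\tfrac12\log\{(1+|y|)^2/|1+y^2|\}.$$
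This proves harmonicity and (a). The logarithmic singularity in (a) is uniformly integrable along bounded segments. Together with $V_\tau(\bar u)=V_\tau(u)$, this gives the continuous extension.

On the slits $y$ is imaginary, and $|y|>1$ exactly when $1<u<(1-\tau^2)^{-1}$. Thus $\mathrm{Re}\,g_\tau$ is $-1$ on that interval and $0$ on the rest of the slits. Substitution and integration by parts give
$$V_\tau(1)=-\frac2\pi\int_0^\infty\frac{\tau\,dv}{(1+v^2)(1+\tau^2v^2)}=-\frac\tau{1+\tau}.$$
This proves (b) and the first line of (c).

In the upper half-plane, $g_\tau(u)\to-i\sigma$ at infinity, and
$$|g_\tau'(u)|=\frac{\tau}{\pi|u(1-u)|^{1/2}|1-(1-\tau^2)u|}.$$
Hence $g_\tau(t/b)=-i\sigma+O(T/|t|)$ there for $|t|\ge2T/\tau$. Integration along a circular arc from $-|t|$ proves the second line of (c). □

When $b\to\infty$ it suffices to argue along subsequences, so we may assume that $\tau\to\tau_*\in(0,1]$. Put
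$$U(u)=V_{\tau_*}(u)+\mathrm{Re}\,u-(1+\tau_*)^{-1}.$$
On the real line, $U$ increases strictly up to $u=1$ and vanishes on an interval with left endpoint $1$.

**Proposition 2.** *Assume (2.2), $b\to\infty$ and $\tau\to\tau_*$. Let $p\in\mathcal P_D$ satisfy $\Gamma(p)\ge0$. Then*

*(a) $\log|p(bu)|\le bU(u)+o(b)$, uniformly on compact subsets of $\mathbb C$;*

*(b) $\int_{\{p>1/2\}}\omega\,dt\le e^{-b+o(b)}$.*

**Proof:** Note that $\sigma=O(\log T)$. We may assume $p\neq0$. Define
$$F=p\omega,\qquad A(t)=\int_0^1|F(t+v)|\,dv,\qquad M=\int_{-1}^\infty(2+t)\bar p\,\omega\,dt,\qquad m=\min(-\log M,\gamma).$$
Since $M\le2e$, we have $-2\le m\le\gamma$. Since $F$ is entire, $\log A$ is subharmonic on $\mathbb C$.

*Step 1: the real line.* From (2.3), $\Gamma(p)\ge0$ and $\ell\le t$,
$$\int_{-\infty}^0|t|\,\bar p\,\omega\,dt+\frac1\varepsilon\int\min(1,w)|p-\bar p|\,\omega\,dt\le M\le e^{-m}. \tag{2.8}$$
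In particular $\int\bar p\omega\,dt\le2e^{-m}$. As $\bar p\omega\le e^{-t}$, we obtain
$$A(t)\le\min(2e^{-m},e^{-t})+e^{-m-T+\varepsilon(t+1)_+}.$$
Therefore
$$\log A(t)\le-m-\min\{(t-m)_+,T\}+\varepsilon t_++C,\qquad t\in\mathbb R. \tag{2.9}$$

*Step 2: a crude complex bound.* Put $r=\sqrt{2D}$. On an interval $I$ of unit length, expansion in Legendre polynomials gives $\max_I|p|\le(D+1)^2\int_I|p|$. The derivative of $\log\omega$ in $t$ is $-x/z$. Consequently,
$$|F(t)|\le z^CA(t)\qquad\text{when }-r\le x\le r. \tag{2.10}$$
By (2.9), $\log|F|\le CzT$ on this range.

Now write $x=r(\zeta+\zeta^{-1})/2$ with $|\zeta|\le1$. The function
$$\zeta^Dp\,e^{-r^2(1+\zeta^2)/4}=p\exp\left\{-\frac{x^2}2+\int_r^x\sqrt{y^2-r^2}\,dy\right\}$$
is analytic in $\zeta$, and the integral is imaginary on $[-r,r]$. For $|y-z|\le2\sqrt z$ we have $|y^2-r^2|^{1/2}\le\sigma z+O(\sqrt z)$. Apply the maximum principle, and estimate the integral along a vertical segment from the real axis. This gives
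$$\log|F(t)|\le\sigma|\mathrm{Im}\,t|+CzT,\qquad |t|\le2z^{3/2}. \tag{2.11}$$

*Step 3: comparison with $V_\tau$.* Put $t_0=m-\gamma\le0$, and consider the domain where $|t|<z^{3/2}$ and $(t-t_0)/b\in\Omega$. On it,
$$Z(t)=z^{-1/16}\,\mathrm{Re}\left[\{(t-t_0)(t_0+b-t)\}^{3/8}\right]$$
is positive and harmonic, with $Z(t)\ge cz^{-1/16}|t|^{3/4}$ for $|t|\ge z$. Thus $\varepsilon t_+\le Z+C$ on the slits, and $Z\ge cz^{17/16}$ on the outer circle.

By (2.9), (2.11) and Lemma 2(c), the subharmonic function
$$\log A(t)+m-bV_\tau\{(t-t_0)/b\}-Z(t)$$
is at most $C$ on the boundary, and hence throughout the domain. Since $Z=o(1)$ for $|t|\le2T^2$,
$$\log A(t)\le-m+bV_\tau\{(t-t_0)/b\}+C,\qquad |t|\le2T^2. \tag{2.12}$$

Suppose that $t_0\le-\eta b$ along a subsequence, for some $\eta>0$. Then $M=e^{-m}$. By Lemma 2(b) and (2.12), there is $\delta>0$ with $A(j)\le Ce^{-m-\delta b}$ for all integers $-1\le j\le3b$. As $m\le b$,
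$$M\le Cb^2e^{-m-\delta b}+Cbe^{-3b}=o(e^{-m}),$$
a contradiction. Therefore $t_0=o(b)$ and $m=\gamma-o(b)$.

The submean inequality on a disk of radius $1/2$ gives
$$|F(t)|\le\frac4\pi\int_{-1/2}^{1/2}A(t-\tfrac12+iy)\,dy. \tag{2.13}$$
By (2.12) and continuity, $\log|F(bu)|\le-\gamma+bV_{\tau_*}(u)+o(b)$ locally uniformly. Since $\log|\omega(bu)|=-b\,\mathrm{Re}\,u+o(1)$, this proves (a).

*Step 4: the set $\{p>1/2\}$.* Fix $\eta\in(0,1)$. By (a), $|p|<1/2$ on $[-b,(1-\eta)b]$. On $[-T^2,-b]$, (2.12), (2.13) and Lemma 2(a),(b) give $|F(t)|\le C|t|$. On $[-z^2,-T^2]$, (2.9) and (2.10) give $|F|\le z^C$. Since $\omega\ge e^{|t|/2}$ on $[-z^2,0]$, we have $|p|<1/2$ on both of these intervals as well. Using (2.8) for $t<-z^2$, we conclude that
$$\int_{\{p>1/2\}}\omega\,dt\le2z^{-2}e^{-m}+e^{-(1-\eta)b}.$$
Finally $z^{-2}\le e^{-T}/c_0$ and $T+\gamma\ge b$. As $\eta$ is arbitrary, (b) follows. □

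The next proof uses the following compactness theorem (Hörmander, 1990, Theorem 4.1.9). Let $v_n$ be subharmonic on $\mathbb C$, locally uniformly bounded above, and not locally uniformly convergent to $-\infty$. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $v_*$. Along it, $\limsup\sup_{\mathcal K}v_n\le\sup_{\mathcal K}v_*$ for every compact set $\mathcal K$.

**Proposition 3.** *Assume (2.2) and $b\to\infty$, and let $p$ maximize $\Gamma$ over $\mathcal P_D$. Then $p-1$ has a smallest positive zero $t_*$, and $t_*/b\to1$.*

**Proof:** Set $t_*=\infty$ if there is no positive zero. Proposition 2(a) gives $\liminf t_*/b\ge1$. Suppose that $t_*\ge(1+\eta)b$ along a subsequence, where $0<\eta<1$.

*Step 1: zeros of $p'$.* We use the classical sign change argument of $L^1$ approximation. By Proposition 1, $\Gamma(p)>0$, so $p$ is not constant. The functional $\Gamma$ is therefore differentiable at $p$, and
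$$h=1_{\{p<1\}}-w1_{\{p>0\}}$$
satisfies $\int hq\,\omega\,dt=0$ for all $q\in\mathcal P_D$. Apart from finitely many points, $h$ has the sign of $-p$ for $t<0$ and the sign of $1-p$ for $t>0$. It must change sign at least $D+1$ times, since otherwise some $q\in\mathcal P_D$ would have its sign almost everywhere.

Hence the negative zeros of $p$ and the positive zeros of $p-1$ number at least $D$ in total. By Rolle's theorem, $p'$ has at least $D-2$ zeros in $(-\infty,0)\cup(t_*,\infty)$. So $p'(bu)$ has at most one zero, counted with multiplicity, in the disk $|u-1|<\eta$.

*Step 2: a limit of $v(u)=b^{-1}\log|p'(bu)|$.* Cauchy's estimate and Proposition 2(a) give $v\le U+o(1)$ locally uniformly. With $M$ as in the previous proof, Proposition 1 gives $M\ge\Gamma(p)\ge e^{-\gamma-o(b)}$. The range $t>3b$ contributes only $O(be^{-3b})$ to $M$. Thus $p(t_1)\omega(t_1)\ge e^{-\gamma-o(b)}$ for some $t_1\in[-1,3b]$.

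Since $V_{\tau_*}<0$ on $(0,3]$, Proposition 2(a) forces $t_1=o(b)$. It follows that
$$p(t_1)\ge e^{bU(0)-o(b)},\qquad |p(-b)|\le e^{bU(0)-b+o(b)}.$$
The mean value theorem gives $t_2\in(-b,t_1)$ with $v(t_2/b)\ge U(0)-o(1)$. As $U(u)=U(0)+u$ for $u\le0$, we also have $t_2=o(b)$.

By the compactness theorem, a subsequence of $v$ converges to a subharmonic $v_*\le U$. Applying its last assertion to small disks about $0$, and using upper semicontinuity, we get $v_*(0)=U(0)$.

*Step 3: identification of the limit.* The function $U-v_*$ is nonnegative and superharmonic on $\Omega$. Suppose it is not identically zero there, so that it is positive. Hopf's lemma in the variable $y=\sqrt u$, on the disk $|y-1/4|<1/4$, gives
$$(U-v_*)(u)\ge c|u|^{1/2}\qquad\text{for small }u\text{ with }\mathrm{Re}\,u>0 .$$
But $U(u)=U(0)+O(|u|)$ by Lemma 2(a). The mean of $v_*$ on a small circle about $0$ is then less than $v_*(0)$, which is impossible. Hence $v_*=U$ on $\Omega$, and so almost everywhere.

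By Step 1, the Laplacian of $v$ has mass at most $2\pi/b\to0$ in $|u-1|<\eta$. Thus $U$ is harmonic, and in particular real analytic, in this disk. However, on the real axis $U$ is negative just to the left of $1$ and zero just to the right. This is a contradiction. □

**Theorem 2.** *Assume (2.2), and let $b=2\log(z/\theta)/\sinh(\pi\sigma)$.*

*(a) Suppose $b\to\infty$. For arbitrary choices of $\lambda$ and $J$, every solution $f$ of (1.1) satisfies*
$$S(f)/S_B\le e^{-b+o(b)}.$$
*For $\lambda=0$, every solution satisfies $S(f)/S_B=e^{-b+o(b)}$.*

*(b) Suppose $b\to0$. For $\lambda=0$, every solution satisfies*
$$\frac{S(f)}{S_B}\to1,\qquad \frac{R(f)-R_B}{\pi_1-R_B}\to0 .$$

**Proof:** (a) Every solution has $\Gamma(p)\ge0$, so the upper bound follows from (2.4) and Proposition 2(b).

For $\lambda=0$, Proposition 3 gives $p(t_*)=1$ with $t_*=b+o(b)$. Since $U(1)=0$, Proposition 2(a) and Cauchy's estimate give $|p'|\le e^{o(b)}$ on $[t_*-1,t_*+1]$. Hence $p>1/2$ on a subinterval of length at least $e^{-o(b)}$. There $\omega=e^{-b+o(b)}$, which proves the lower bound.

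(b) Let $\Delta$ be the symmetric difference of $\{p>1/2\}$ and $(0,\infty)$. By (2.3) and Proposition 1,
$$\int_\Delta|\ell|\,\omega\,dt\le2\{\Gamma_B-\Gamma(p)\}\to0 .$$
The left side equals $\Gamma_B\{R(f)-R_B\}/(\pi_1-R_B)$, which gives the second claim. Also $|\ell(t)|\ge\min(|t|,1)/2$, and $\omega$ is bounded near zero. Therefore $\int_\Delta\omega\,dt\to0$, and the first claim follows from (2.4). □

Taking $\sigma\to\sqrt{\kappa-1}$ in Theorem 2(a) gives (1.2). To locate the second threshold, note that $\log T=\log\log L+O(1)$. Thus $b\to\infty$ if $\pi\sigma-\log\log L\to-\infty$, and $b\to0$ if this difference tends to $+\infty$. Proposition 2 also covers polynomials of lower degree, so we obtain the following.

**Corollary 1.** *Let $z$ and $\theta$ be as in (2.2), fix $\eta\in(0,1)$, and put $D_1=\pi^{-2}L(\log\log L)^2$. If $D\le(1-\eta)D_1$, then $S(f)/S_B\to0$ however the SVM is tuned. If $D\ge(1+\eta)D_1$, then $S(f)/S_B\to1$ for $\lambda=0$.*

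**Remark 1.** Theorem 1(a) also holds for large samples. Its proof shows that $G_0<0$ on the unit sphere of $\mathcal P_D$. The sample version of $G_0$ is positively homogeneous and converges uniformly on that sphere, almost surely. So with probability one, for all large sample sizes, the fitted SVM is exactly $-1$ for all $\lambda\ge0$ simultaneously.

**Remark 2.** Theorem 1, and Theorem 2 for $\lambda=0$, hold for Gaussian classes in $\mathbb R^d$ with a common nonsingular covariance, where $\theta$ is the Mahalanobis distance. After an affine change of variables, $X=(X_1,X')$, where $X_1$ follows our model and $X'$ is independent Gaussian noise. Theorem 1(a) follows by conditioning on $X'$, and Theorem 1(b) by using polynomials in $X_1$.

For $\lambda=0$, let $p$ be optimal and put $q(x_1)=E\,p(x_1,X')$. By Jensen's inequality, $q$ is optimal too, and equality holds in that inequality for almost every $x_1$. Since $G(q)>0$ in Theorem 2, we have $0<q<1$ on some interval. There, equality forces $0\le p(x_1,\cdot)\le1$, so the polynomial $p(x_1,\cdot)$ is constant. Hence $p=q$, and the problem is univariate.

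## 3. Discussion

The Bayes boundary in this model is linear, and logistic regression recovers it at degree one. The SVM needs degree about $L$ to become nonconstant, and a further factor $(\log\log L)^2/\pi^2$ to detect as many minority cases as the Bayes rule.

Formula (2.3) indicates why. Near the boundary, leaving the interval $0\le p\le1$ costs about $z/\theta$ times as much as a correct prediction gains. The weighted polynomial $p\omega$ must therefore decay exponentially over a range of length about $\log(z/\theta)$. Such decay requires a bandwidth logarithmic in the length of the range, which is the classical obstruction of the logarithmic integral (Koosis, 1988).

Theorem 1(a) and (b) hold for all parameter values. Theorem 2 is a population limit, and its error terms may decay slowly. We have not determined the limiting sensitivity when $b$ tends to a finite positive number, the second-order term of the first threshold, or the best penalized sensitivity in more than one dimension.

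## References

Chang, Y., Park, J. Y. and Yan, G. (2026). Using SVM to estimate and predict binary choice models, arXiv:2601.22659.

Cortes, C. and Vapnik, V. (1995). Support-vector networks, *Machine Learning*, **20**, 273–297.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Liu, S. (2026). Testable learning of general halfspaces under Massart noise, arXiv:2602.22300.

Duren, P. L. (1970). *Theory of $H^p$ Spaces*, Academic Press.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer.

Jeon, Y. (2013). A note on linear SVM in Gaussian classes, *Communications for Statistical Applications and Methods*, **20**, 225–233.

Koosis, P. (1988). *The Logarithmic Integral I*, Cambridge University Press.

Levin, E. and Lubinsky, D. S. (2001). *Orthogonal Polynomials for Exponential Weights*, Springer.

Lin, Y. (2004). A note on margin-based loss functions in classification, *Statistics & Probability Letters*, **68**, 73–82.

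Mhaskar, H. N. and Saff, E. B. (1985). Where does the sup norm of a weighted polynomial live?, *Constructive Approximation*, **1**, 71–91.

Rifkin, R., Pontil, M. and Verri, A. (1999). A note on support vector machine degeneracy, In *Algorithmic Learning Theory*, Lecture Notes in Artificial Intelligence, **1720**, 252–263, Springer.

Steinwart, I. (2005). Consistency of support vector machines and other regularized kernel classifiers, *IEEE Transactions on Information Theory*, **51**, 128–142.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed., American Mathematical Society.

Zhou, D.-X. and Jetter, K. (2006). Approximation with polynomial kernels and SVM classifiers, *Advances in Computational Mathematics*, **25**, 323–344.
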